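# Data Processing for the Log-Variance Loss: Sharp Constants and a Unique Tempering Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-variance loss behind the VarGrad estimator is often minimised over latent and auxiliary variables jointly, although only a marginal is of interest. With VarGrad's reference distribution, marginalisation can increase the loss. We determine how far a different reference can repair this. If the choice of reference commutes with Markov kernels, the worst-case increase is a factor of at least $9/8$, and the equal mixture of approximation and posterior attains this value. Among references that mix tempered distributions according to a fixed schedule, exactly one never increases the loss: the uniform schedule. The worst-case factor of a schedule is finite if and only if it satisfies the Ariño–Muckenhoupt condition at both ends. With $N$ temperatures the best factor is $1+(1+o(1))(\log N)/N$, whereas for equally spaced and equally weighted temperatures it tends to $2$.

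## 1 Introduction

Approximate inference fits a distribution $q$ to a posterior $p$ by minimising a divergence. When $q$ is generated in several stages, as in diffusion samplers and GFlowNets, its density is unavailable and the divergence is minimised over whole trajectories. For the Kullback–Leibler (KL) divergence this is justified by the data processing inequality: discarding variables cannot increase the divergence.

We focus on the log-variance loss of Richter et al. (2020),
$$
\mathcal L_r(q\,\|\,p)=\tfrac12\operatorname{Var}_r\Big(\log\frac qp\Big). \tag{1}
$$
They observe that it is a divergence for every *reference* $r$ with large enough support. Differentiating it and then setting $r=q$ gives VarGrad, the leave-one-out estimator of Salimans and Knowles (2014) and Kool et al. (2019). They leave other references to future work. The loss has since become a standard objective on trajectories (Malkin et al., 2023; Richter and Berner, 2024). For $r=q$, however, it violates the data processing inequality (Sanokowski et al., 2025).

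In this paper, we ask how far the divergence property can be strengthened towards data processing by choosing the reference. We measure a choice by the largest factor by which a Markov kernel can increase the loss.

We first construct a reference for which this factor is one (Section 3). It is the uniform average of the normalised distributions $q^{1-\alpha}p^\alpha$. We then prove lower bounds and matching constructions (Section 4), summarised below.

| Reference | Worst-case factor |
|---|---|
| $q$ (VarGrad), or any single temperature | $\infty$ |
| $(1-\lambda)q+\lambda p$, with $\varepsilon=\min(\lambda,1-\lambda)$ | exactly $(1+\varepsilon)^2/(4\varepsilon)$ |
| Best rule that commutes with Markov kernels | exactly $9/8$ |
| $N$ equally spaced, equally weighted temperatures | tends to $2$ |
| Best schedule with $N$ temperatures | $1+(1+o(1))(\log N)/N$ |
| Uniform schedule, and no other fixed schedule | $1$ |

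The upper bounds hold on general measurable spaces, including path spaces. The lower bounds already hold on finite sets.

## 2 Background

In this section, we fix notation and review data processing and tempering.

A *pair* $(q,p)$ consists of two mutually absolutely continuous probability measures whose log-ratio $\ell=\log(dp/dq)$ is square integrable under both. A Markov kernel $K$, for example a marginalisation, maps it to $(\tilde q,\tilde p)=(Kq,Kp)$. Tildes always refer to this processed pair. Since $e^{\tilde\ell}$ is a conditional expectation of $e^\ell$, Jensen's inequality gives
$$
\mathbb E_{\tilde q}\,I(e^{\tilde\ell})\le \mathbb E_q\,I(e^\ell)\qquad\text{for convex } I. \tag{2}
$$
The convex function $I(t)=(1+t)\log^2t$ shows that $(\tilde q,\tilde p)$ is again a pair.

For $\alpha\in[0,1]$, which we call a temperature, define
$$
\psi(\alpha)=\log\mathbb E_q e^{\alpha\ell},\qquad r_\alpha=e^{\alpha\ell-\psi(\alpha)}q\;\propto\;q^{1-\alpha}p^\alpha .
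$$
The distribution $r_\alpha$ is unchanged if the posterior is replaced by the unnormalised joint density. The function $\psi$ is convex, and
$$
\psi(0)=\psi(1)=0,\qquad \psi'(\alpha)=\mathbb E_{r_\alpha}\ell,\qquad \psi''(\alpha)=\operatorname{Var}_{r_\alpha}\ell .
$$
By (2), $\psi\le\tilde\psi\le0$. The law of $\ell$ under $r_\alpha$ increases stochastically with $\alpha$, because $dr_{\alpha'}/dr_\alpha$ increases with $\ell$ when $\alpha'>\alpha$.

We use the following theorem of Blackwell (1953). For two pairs on finite sets, some kernel maps $(q,p)$ to $(\tilde q,\tilde p)$ if and only if
$$
\sum\min(p,e^xq)\le\sum\min(\tilde p,e^x\tilde q)\qquad\text{for all }x\in\mathbb R. \tag{3}
$$

## 3 Reference Rules and their Connection to Data Processing

In this section, we define the worst-case factor (Section 3.1) and give a reference for which it equals one (Section 3.2).

### 3.1 The Data Processing Constant

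**Definition 1.** A *reference rule* $R$ assigns a reference $R(q,p)$ to every pair. Its *data processing constant* $C(R)$ is the smallest $C\ge1$ such that
$$
\mathcal L_{R(\tilde q,\tilde p)}(\tilde q\,\|\,\tilde p)\le C\,\mathcal L_{R(q,p)}(q\,\|\,p)
$$
for all pairs and all kernels. If there is no such $C$, then $C(R)=\infty$.

We study two classes of rules.

- A rule is *consistent* if $R(Kq,Kp)=KR(q,p)$ for every kernel. In particular, the reference on trajectories then marginalises to the reference on the latent variable.
- A *schedule* is a probability measure $\pi$ on $[0,1]$. It defines the rule $r_\pi=\int r_\alpha\,\pi(d\alpha)$.

For a schedule, we write $C(\pi)$ for its constant, $F$ for its distribution function, and $V_\pi=\operatorname{Var}_{r_\pi}\ell$ for twice its loss. VarGrad corresponds to $\pi=\delta_0$, and training on posterior samples to $\pi=\delta_1$. Pooling the chains of a parallel tempering sampler at stationarity gives a schedule with finitely many atoms.

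### 3.2 A Reference that Satisfies Data Processing

**Proposition 1.** *Let $r=\int_0^1r_\alpha\,d\alpha$. Then $\mathbb E_r\ell=0$, and for every kernel and every convex $\Phi:\mathbb R\to\mathbb R$,*
$$
\mathbb E_{\tilde r}\,\Phi(\tilde\ell)\le\mathbb E_r\,\Phi(\ell),\qquad\text{where }\tilde r=\int_0^1\tilde r_\alpha\,d\alpha .
$$
*In particular, the uniform schedule has constant one.*

*Proof.* See Appendix A.1. ∎

**Remark 1.** For this reference, the law of total variance gives
$$
2\mathcal L_r(q\,\|\,p)=\mathrm{KL}(q\,\|\,p)+\mathrm{KL}(p\,\|\,q)+\int_0^1\psi'(\alpha)^2\,d\alpha .
$$
The loss on trajectories therefore also controls both KL divergences between the marginals.

## 4 Analytical Results

In this section, we show how little freedom there is in Proposition 1. Section 4.1 treats consistent rules, Section 4.2 general schedules, and Section 4.3 schedules with finitely many temperatures.

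### 4.1 Consistent Rules

**Proposition 2.** *Let $0<\lambda<1$ and $\varepsilon=\min(\lambda,1-\lambda)$. The rule $r=(1-\lambda)q+\lambda p$ has constant*
$$
C=\frac{(1+\varepsilon)^2}{4\varepsilon}.
$$

*Proof.* See Appendix A.2. ∎

On finite sets, mixtures turn out to be the only consistent rules. This gives a lower bound with no regularity assumption on the rule.

**Corollary 1.** *Every consistent rule has $C(R)\ge9/8$. The rule $r=(q+p)/2$ attains this value.*

*Proof.* See Appendix A.3. ∎

### 4.2 General Schedules

Whether the constant is finite depends on how the schedule approaches the two endpoints. Define
$$
B(\pi)=\max_{j\in\{0,1\}}\ \sup_{a>0}\ \frac{\int\min\{1,\ a^2/|\alpha-j|^2\}\,\pi(d\alpha)}{\pi(\{\alpha:|\alpha-j|\le a\})}\in[1,\infty],
$$
where a zero denominator gives the value $\infty$. Finiteness of $B(\pi)$ is the $B_2$ condition of Ariño and Muckenhoupt (1990), imposed at both ends.

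**Proposition 3.** *Every schedule satisfies*
$$
\frac{\sqrt{B(\pi)}}{192}\le C(\pi)\le16\,B(\pi)^4 .
$$
*In particular, $C(\pi)$ is finite if and only if $B(\pi)$ is finite.*

*Proof.* See Appendix A.5. ∎

**Remark 2.** A $\mathrm{Beta}(a,b)$ schedule has a finite constant exactly when $a<2$ and $b<2$. Full support is thus insufficient: the density $6\alpha(1-\alpha)$ has an infinite constant. A finitely supported schedule has a finite constant exactly when it charges both $0$ and $1$.

Many schedules therefore satisfy data processing up to a constant. Only one satisfies it exactly.

**Proposition 4.** *$C(\pi)=1$ if and only if $\pi$ is uniform on $[0,1]$.*

*Proof.* See Appendix A.6. ∎

**Remark 3.** Uniqueness concerns schedules fixed in advance. The pair-dependent schedule $\pi\propto e^{\psi}$ gives the logarithmic mean $r\propto(p-q)/\ell$. For this reference, $\mathbb E_r\ell=0$ and
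$$
2\mathcal L_r=\frac{\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)}{\int_0^1e^{\psi(\alpha)}d\alpha},
$$
which decreases under kernels by (2). Writing down this reference requires the marginal likelihood.

### 4.3 Finitely Many Temperatures

We next determine the cost of discretising the uniform schedule. Let $C_N$ be the infimum of $C(\pi)$ over schedules supported on at most $N$ points.

**Proposition 5.** *Let $N\ge3$.*

1. *Every schedule supported on at most $N$ points satisfies $C(\pi)^{N-1}(C(\pi)-1)\ge1/64$.*
2. *Some such schedule satisfies $C(\pi)\le N^{1/(N-2)}\big(1+4/(\sqrt N-1)^2\big)$.*
3. *The schedule with mass $1/N$ at each point $j/(N-1)$, $0\le j<N$, satisfies $C(\pi)\to2$ as $N\to\infty$.*

*Consequently,*
$$
C_N=1+\frac{\log N+O(\log\log N)}{N}.
$$

*Proof.* See Appendix A.7. ∎

**Remark 4.** The equally spaced schedule converges weakly to the uniform one, yet for large $N$ it is worse than the two-point schedule of Corollary 1. The schedule in part 2 puts mass about $N^{-1/2}$ on each endpoint and spaces its cumulative weights equally on the logit scale.

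## 5 Related Work

The log-variance loss was introduced on path space by Nüsken and Richter (2021) and for variational inference by Richter et al. (2020). Malkin et al. (2023) relate it to the trajectory balance objective of GFlowNets.

The closest work is that of Sanokowski et al. (2025), who point out that the on-policy loss lacks a data processing inequality and recommend the KL divergence for diffusion bridges. Carrillo et al. (2024) show that gradient dominance fails for the Fisher–Rao flow of the KL divergence, which in our notation says that $\mathcal L_q$ does not control $\mathrm{KL}(q\|p)$. Boes et al. (2022) obtain a monotone quantity by adding a squared entropy term to the variance of the log-ratio. These works take the variance under one of the two distributions being compared. We are not aware of earlier results that identify references satisfying data processing, or the optimal constants for those that do not.

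The path $r_\alpha$ is standard in thermodynamic integration (Gelman and Meng, 1998; Masrani et al., 2019). The identity $\int_0^1\psi''=\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)$ used in Remark 1 is known in that literature (Lefebvre et al., 2010).

Two ideas in our proofs come from elsewhere. Lemma 1 follows the principle of Mu et al. (2021) that Rényi divergences govern Blackwell comparisons at large scale. Lemma 2 is the Hardy inequality for monotone functions of Ariño and Muckenhoupt (1990), whose condition also characterises normable Lorentz spaces (Sawyer, 1990). We prove the forms that we need.

## 6 Examples

We give three ways in which a kernel can increase the loss. The last two are used in the proofs.

**One auxiliary bit.** Let $(q,p)$ be a pair on a finite set, and fix $0<\kappa<\min p/q$. Extend it by a bit:
$$
\bar q(z,0)=(1-\delta)q(z),\quad \bar q(z,1)=\delta q(z),\qquad \bar p(z,0)=\kappa q(z),\quad \bar p(z,1)=p(z)-\kappa q(z).
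$$
The log-ratio is constant when the bit is $0$, and is $O(\log(1/\delta))$ otherwise. For any reference $\bar r\le M\bar q$, the loss is therefore $O(M\delta\log^2\delta)\to0$, while the marginals stay equal to $q$ and $p$. This covers VarGrad's reference and every reference that selects one of $M$ draws from the approximation. The mechanism is the familiar one of posterior mass that the approximation misses.

**An atom at an endpoint.** Let $\eta=\pi(\{1\})>0$. Fix $\delta,x\in(0,1)$ and consider three points with
$$
p=\Big(\delta,\tfrac{1-\delta}2,\tfrac{1-\delta}2\Big),\qquad q=\big(1-e^{-xn}-e^{-n},\ e^{-xn},\ e^{-n}\big).
$$
As $n\to\infty$, we have $\ell/n\to(0,x,1)$, and $r_\alpha$ concentrates on the first point for each $\alpha<1$. Hence $r_\pi\to(1-2h,h,h)$, where $h=\eta(1-\delta)/2$. The choice $x=h/(1-h)$ gives
$$
V_\pi/n^2\to h(1-2h)/(1-h).
$$
After merging the first two points, $\tilde\ell/n\to(0,1)$ and $\tilde V_\pi/n^2\to h(1-h)$. Letting $\delta\to0$ gives
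$$
C(\pi)\ge\frac{(1-\eta/2)^2}{1-\eta}=1+\frac{\eta^2}{4(1-\eta)}, \tag{4}
$$
which is infinite for $\eta=1$. Exchanging $q$ and $p$ gives the same bound for an atom at $0$.

**An interior atom.** Let $\pi$ have an atom at $\beta\in(0,1)$. For $s\in\mathbb R$, consider the pair on $\{0,1\}$ with
$$
q(1)=e^{-\beta n},\qquad p(0)=e^{-(1-\beta)n-s}.
$$
The two log-ratios differ by $n+O(1)$, and the odds of the point $1$ under $r_\alpha$ are $(1+o(1))e^{(\alpha-\beta)n+\alpha s}$. Thus
$$
V_\pi/n^2\to\theta(1-\theta),\qquad \theta=F(\beta-)+\frac{\pi(\{\beta\})}{1+e^{\beta s}} .
$$
For any fixed $s'$ and large $n$, replacing $(n,s)$ by $(n-\sqrt n,s')$ increases both $q(1)$ and $p(0)$ and keeps their sum below one. A mixture of the identity kernel and the two constant kernels makes this change. Therefore
$$
C(\pi)\ge\sup\Big\{\frac{\theta'(1-\theta')}{\theta(1-\theta)}:\ F(\beta-)<\theta,\theta'<F(\beta)\Big\}. \tag{5}
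$$

## 7 Conclusions

We have shown that the log-variance loss satisfies data processing under uniform tempering, and under no other fixed schedule. Consistency costs a factor of exactly $9/8$, and restricting to $N$ temperatures costs $1+(1+o(1))(\log N)/N$.

These results concern the population loss and do not make the references easy to sample. By Proposition 3, every schedule with a finite constant must reach temperatures arbitrarily close to the posterior. The two bounds in that proposition differ polynomially, and we leave open the exact constant of a general schedule.

## References

- M. A. Ariño and B. Muckenhoupt. Maximal functions on classical Lorentz spaces and Hardy's inequality with weights for nonincreasing functions. *Transactions of the AMS*, 320, 1990.
- D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.
- P. Boes, N. H. Y. Ng, and H. Wilming. Variance of relative surprisal as single-shot quantifier. *PRX Quantum*, 3, 2022.
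- J. A. Carrillo, Y. Chen, D. Z. Huang, J. Huang, and D. Wei. Fisher–Rao gradient flow: geodesic convexity and functional inequalities. arXiv:2407.15693, 2024.
- A. Gelman and X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 13, 1998.
- W. Kool, H. van Hoof, and M. Welling. Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*, 2019.
- G. Lefebvre, R. Steele, and A. C. Vandal. A path sampling identity for computing the Kullback–Leibler and J divergences. *Computational Statistics & Data Analysis*, 54, 2010.
- N. Malkin, S. Lahlou, T. Deleu, X. Ji, E. Hu, K. Everett, D. Zhang, and Y. Bengio. GFlowNets and variational inference. *ICLR*, 2023.
- V. Masrani, T. A. Le, and F. Wood. The thermodynamic variational objective. *NeurIPS*, 2019.
- X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 2021.
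- N. Nüsken and L. Richter. Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space. *Partial Differential Equations and Applications*, 2, 2021.
- L. Richter and J. Berner. Improved sampling via learned diffusions. *ICLR*, 2024.
- L. Richter, A. Boustati, N. Nüsken, F. J. R. Ruiz, and Ö. D. Akyildiz. VarGrad: a low-variance gradient estimator for variational inference. *NeurIPS*, 2020. arXiv:2010.10436.
- T. Salimans and D. A. Knowles. On using control variates with stochastic approximation for variational Bayes and its connection to stochastic linear regression. arXiv:1401.1022, 2014.
- S. Sanokowski, L. Gruber, C. Bartmann, S. Hochreiter, and S. Lehner. Rethinking losses for diffusion bridge samplers. *NeurIPS*, 2025.
- E. Sawyer. Boundedness of classical operators on classical Lorentz spaces. *Studia Mathematica*, 96, 1990.

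# Supplementary Material

## A Proofs of the Results

We write $x_\pm=\max(\pm x,0)$. The variances of the log-ratio before and after processing, each under its own reference, are $V$ and $\tilde V$.

### A.1 Proof of Proposition 1

We have $\mathbb E_r\ell=\int_0^1\psi'=0$, and likewise for the processed pair. For variables with equal means, the convex order is determined by the functions $\Phi(x)=(x-k)_+$. So fix $k\in\mathbb R$.

Let $\mu_0$ be the law of $\tilde\ell$ under $\tilde q$, let $\mu_1$ be the law of $\ell$ under $q$, and put $\mu_s=(1-s)\mu_0+s\mu_1$. Define
$$
Z_s(\alpha)=\int e^{\alpha x}\mu_s(dx),\qquad m_s^\pm(\alpha)=\frac1{Z_s(\alpha)}\int e^{\alpha x}(x-k)_\pm\,\mu_s(dx).
$$
It suffices to show that $D(s)=\int_0^1m_s^+(\alpha)\,d\alpha$ is nondecreasing.

The function $Z_s$ is bounded away from zero, and $e^{\alpha x}\le1+e^x$. We may therefore differentiate under the integral and apply Fubini's theorem:
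$$
D'(s)=\int I_s\,d(\mu_1-\mu_0),\qquad I_s(x)=\int_0^1\frac{e^{\alpha x}}{Z_s(\alpha)}\big((x-k)_+-m_s^+(\alpha)\big)\,d\alpha .
$$
Since $m_s^+-m_s^-=(\log Z_s)'-k$, we have $x-k-m_s^+=x-(\log Z_s)'-m_s^-$. Moreover, $Z_s(0)=Z_s(1)=1$, so
$$
\int_0^1\frac{e^{\alpha x}}{Z_s}\big(x-(\log Z_s)'\big)\,d\alpha=\Big[\frac{e^{\alpha x}}{Z_s(\alpha)}\Big]_{\alpha=0}^{1}=e^x-1 .
$$
This is the step that uses uniformity of the schedule. As the sign of $x-k$ does not depend on $\alpha$, we obtain, with $t=e^x$,
$$
I_s=\max\Big\{-\int_0^1t^\alpha\,\frac{m_s^+}{Z_s}\,d\alpha,\ \ t-1-\int_0^1t^\alpha\,\frac{m_s^-}{Z_s}\,d\alpha\Big\}.
$$
Each $t^\alpha$ is concave and $m_s^\pm\ge0$, so $I_s$ is convex in $t$. By (2), $D'(s)\ge0$. ∎

### A.2 Proof of Proposition 2

The lower bound is (4) with $\eta=1-\varepsilon$. For the upper bound, put
$$
\kappa=\frac{4\varepsilon}{(1+\varepsilon)^2},\qquad\theta=\frac{1-\varepsilon}{1+\varepsilon},\qquad Y=\ell+\log\frac{\lambda}{1-\lambda},\qquad w(y)=\frac1{1+e^y}.
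$$
We show that $\kappa\tilde V\le V$. Let $c=\mathbb E_rY$. Exchanging $(q,p,\lambda)$ with $(p,q,1-\lambda)$ if necessary, assume $c\ge0$.

**Convexity.** The variable $w(Y)=(1-\lambda)\,dq/dr$ has mean $1-\lambda\ge\varepsilon$ under $r$. Since $\tilde r=Kr$, the variable $w(\tilde Y)$ is its conditional expectation given the output of the kernel. Call $H(y)$ *$w$-convex* if it is convex as a function of $w(y)$. For such functions,
$$
\mathbb E_{\tilde r}H(\tilde Y)\le\mathbb E_rH(Y).
$$

For $b\ge0$,
$$
\frac{d^2}{dw^2}(y-b)^2=\frac{2\,[1+(y-b)\tanh(y/2)]}{w^2(1-w)^2}.
$$
This is strictly positive outside the interval $0<y<b-1$. We record two consequences.

- **(a)** If $b\le3$, then $(y-b)^2$ is $w$-convex. Indeed, $\min_{y>0}\{y+\coth(y/2)\}=\sqrt3+\log(2+\sqrt3)>3$.
- **(b)** Suppose that $\rho>0$, that $\Lambda$ is affine in $w$, and that $\Lambda\ge\rho(y-b)^2$ for $0<y<b-1$. Then $\max\{\Lambda,\rho(y-b)^2\}$ is $w$-convex. It is affine on that interval, and near every other point it is a maximum of convex functions. In particular, $\max\{b^2,(y-b)^2\}$ is $w$-convex.

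If $c\le3$, then (a) gives $\tilde V\le\mathbb E(\tilde Y-c)^2\le V$. Assume from now on that $c>3$, and put
$$
\delta=\tfrac32w(c),\qquad\mu=c^2+6,\qquad x=c-y .
$$

**Three estimates.** We claim that
$$
w(y)-\delta\ge w(c)\,x^2\qquad\text{for }0\le y\le c-1, \tag{6}
$$
$$
\mu\,(w(y)-\delta)\le x^2\qquad\text{for }y\ge0, \tag{7}
$$
$$
\big(c^2+12\min(\tau,\tfrac12)\big)\,w(y)\le(c-\tau y)^2\qquad\text{for }y\le0,\ \tau\ge0. \tag{8}
$$

Inequality (6) says that $(1+e^c)/(1+e^{c-x})\ge\frac32+x^2$ for $1\le x\le c$. For fixed $x$, the left side increases with $c$. If $x\ge3$, take $c=x$ and use $e^x\ge2+2x^2$. If $1\le x\le3$, take $c=3$. The left side is then affine in $w$ and the right side is $w$-convex by (a), so it suffices to check the endpoints:
$$
\frac{1+e^3}{1+e^2}>2.51>\frac52,\qquad\frac{1+e^3}2>10.54>\frac{21}2 .
$$

Inequality (7) is clear for $x\le0$. For $x\ge5/2$,
$$
x^2/w(y)\ge x^2(2+y+y^2/2)\ge(x+y)^2+6=\mu .
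$$
Now let $0\le x\le5/2$. The function $c\mapsto(c^2+6)\,w(c-x)$ decreases on $c\ge3$, since its logarithmic derivative is at most $1/\sqrt6-1/2$. Also $w(c)\ge e^{-x}w(y)$. Using $e^3>20$, we get
$$
\mu(w(y)-\delta)\le\frac{15\,(e^x-\frac32)_+}{e^x+20}.
$$
This is at most $x^2$ provided that $e^x(15-x^2)\le\frac{45}2+20x^2$. The Taylor coefficients of $e^x(15-x^2)$ are negative from degree five onwards, so
$$
e^x(15-x^2)\le15+15x+\tfrac{13}2x^2+\tfrac32x^3+\tfrac18x^4\le15+15x+12x^2\le\tfrac{45}2+20x^2 .
$$
The last step holds because $8x^2-15x+\frac{15}2$ has negative discriminant.

For (8), we may assume $\tau\le\frac12$. With $s=-y\ge0$,
$$
(c+\tau s)^2(1+e^{-s})\ge c^2+6\tau s+9e^{-s}\ge c^2+6\tau(s+3e^{-s})\ge c^2+12\tau,
$$
since $s+3e^{-s}\ge1+\log3>2$.

**Case 1: $\varepsilon\le\mu\delta/6$.** Put
$$
H(y)=\max\{\mu(w(y)-\delta),\ \kappa(y-c)^2\}.
$$
Here $\mu w(c)\ge4\varepsilon\ge\kappa$, so $H$ is $w$-convex by (6) and (b). By (7), and by (8) with $\tau=1$, we have $H(y)\le(y-c)^2$. Hence
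$$
\kappa\tilde V\le\mathbb EH(\tilde Y)\le\mathbb EH(Y)\le V .
$$

**Case 2: $\varepsilon>\mu\delta/6$.** Then $\varepsilon>\delta$. Put $\mu'=\varepsilon c^2/(\varepsilon-\delta)$. This decreases with $\varepsilon$ and equals $\mu$ at $\varepsilon=\mu\delta/6$, so $\mu'\le\mu$. We claim that
$$
\mu'\le c^2+12\min(\theta,\tfrac12). \tag{9}
$$
If $\varepsilon\le1/3$, then $\theta\ge1/2$ and (9) is the bound $\mu'\le\mu$. If $\varepsilon>1/3$, use $\theta\ge1/3$, $c^2\delta<0.68$ and $\delta<0.08$ to obtain $\mu'-c^2=c^2\delta/(\varepsilon-\delta)<4$.

With $b=(1+\varepsilon)c/2$, define
$$
H(y)=\mu'(w(y)-\delta)+\kappa\big((y-b)^2-b^2\big)_+ ,
$$
which is $w$-convex by (b). We check that $H(y)\le(y-c)^2$. On $[0,2b]$ this follows from (7). Elsewhere we use the identity
$$
(y-c)^2-\kappa\big((y-b)^2-b^2\big)=(c-\theta y)^2 .
$$
For $y\ge2b\ge c$ the claim holds because $w(y)<\delta$. For $y\le0$ it follows from (8) and (9). Finally, $\kappa b^2=\varepsilon c^2=\mu'(\varepsilon-\delta)$, so
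$$
V\ge\mathbb EH(\tilde Y)\ge\mu'(\varepsilon-\delta)+\kappa\tilde V-\kappa b^2=\kappa\tilde V. \qquad∎
$$

### A.3 Proof of Corollary 1

Let $(1-\lambda_\delta,\lambda_\delta)$ be the reference that $R$ assigns to the binary pair $\big((1-\delta,\delta),(\delta,1-\delta)\big)$. Choose a sequence $\delta\to0$ along which $\lambda_\delta$ converges to some $\lambda\in[0,1]$.

For any pair $(q,p)$ on a finite set and small $\delta$, the kernel
$$
K_\delta(0,\cdot)=\frac{(1-\delta)q-\delta p}{1-2\delta},\qquad K_\delta(1,\cdot)=\frac{(1-\delta)p-\delta q}{1-2\delta}
$$
maps the binary pair to $(q,p)$. By consistency,
$$
R(q,p)=(1-\lambda_\delta)K_\delta(0,\cdot)+\lambda_\delta K_\delta(1,\cdot)\longrightarrow(1-\lambda)q+\lambda p .
$$
So on finite sets $R$ is the schedule $(1-\lambda)\delta_0+\lambda\delta_1$. One of its atoms has mass at least $1/2$, and (4) gives $C(R)\ge9/8$. Attainment follows from Proposition 2. ∎

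### A.4 Two Lemmas

For $\beta\in(0,1)$, define $\xi_\beta$ by drawing $\alpha\sim\pi$ and setting $\xi_\beta=0$ if $\alpha<\beta$ and $\xi_\beta=1$ if $\alpha>\beta$. If $\alpha=\beta$, let $\xi_\beta$ be uniform on $[0,1]$.

**Lemma 1.** *Let $C(\pi)<\infty$, and let $G$ be continuous and nondecreasing on $[0,1]$ with $\int_0^1G=0$. For every $\beta\in(0,1)$,*
$$
\Big(\frac{\int_\beta^1G}{\beta(1-\beta)}\Big)^2\operatorname{Var}\xi_\beta\le C(\pi)\operatorname{Var}_\pi G. \tag{10}
$$
*Moreover,*
$$
\tfrac14\,\pi(\{0\})\,G(0)^2\le C(\pi)\operatorname{Var}_\pi G. \tag{11}
$$

*Proof.* Let $\Psi(\alpha)=\int_0^\alpha G$, and let $L_u(\alpha)=\Psi(u)+(\alpha-u)G(u)$ be its tangent at $u$. On $\{0,1/n,\dots,1\}$ define
$$
q_n(u)\propto e^{nL_u(0)},\qquad p_n(u)\propto e^{nL_u(1)} .
$$
Then $r_\alpha(u)\propto e^{nL_u(\alpha)}$. The continuous function $u\mapsto L_u(\alpha)$ has maximum $\Psi(\alpha)$, attained exactly where $G(u)=G(\alpha)$. Since $\Psi(0)=\Psi(1)=0$, we get $\psi_n(\alpha)/n\to\Psi(\alpha)$ and $\ell(u)/n=G(u)+o(1)$ uniformly. In addition, $\ell/n\to G(\alpha)$ in $r_\alpha$-probability. By bounded convergence, $V/n^2\to\operatorname{Var}_\pi G$.

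For (11), apply the kernel that replaces its input by a new symbol with probability $1/2$. The log-ratio is zero at the new symbol and unchanged elsewhere. Thus
$$
\tilde V\ge\pi(\{0\})\operatorname{Var}_{\tilde q}\tilde\ell\ge\tfrac14\pi(\{0\})(\mathbb E_{q_n}\ell)^2 .
$$
Divide by $n^2$ and let $n\to\infty$.

For (10), we may assume that $-\Psi(\beta)=\int_\beta^1G$ is positive. On $\{0,\dots,m\}$ consider
$$
\tilde q(z)\propto e^{-\beta z},\qquad\tilde p(z)\propto e^{-(1-\beta)(m-z)} .
$$
Both normalising constants are at most some $Z$ that depends only on $\beta$. Let $m$ be the largest integer with
$$
\beta(1-\beta)m+1+\log Z\le-\psi_n(\beta).
$$

We verify (3). If $x\notin[\min\tilde\ell,\max\tilde\ell]$, its right side equals $\min(1,e^x)$, which bounds the left side. Otherwise, choose $z$ with $|\tilde\ell(z)-x|\le1$, which is possible because $\tilde\ell(z)-z$ is constant. Then
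$$
\min\big(\tilde p(z),e^x\tilde q(z)\big)\ge e^{-1}\tilde p(z)^\beta\big(e^x\tilde q(z)\big)^{1-\beta}\ge\frac{e^{(1-\beta)x-\beta(1-\beta)m}}{eZ}\ge e^{(1-\beta)x+\psi_n(\beta)} .
$$
The last expression equals $\sum p_n^\beta(e^xq_n)^{1-\beta}$, which is at least $\sum\min(p_n,e^xq_n)$. So some kernel maps $(q_n,p_n)$ to $(\tilde q,\tilde p)$.

Finally, $\tilde r_\alpha(z)\propto e^{(\alpha-\beta)z}$, so $z/m$ converges in law to $\xi_\beta$ under $\tilde r_\pi$. Since $m/n\to-\Psi(\beta)/(\beta(1-\beta))$, the ratio $\tilde V/n^2$ converges to the left side of (10). ∎

**Lemma 2.** *Let $\nu$ be a probability measure on $[0,1]$ with distribution function $T$, and suppose that*
$$
\int\min(1,a^2/s^2)\,\nu(ds)\le B\,T(a)\qquad\text{for all }a>0 .
$$
*For continuous nonincreasing $g\ge0$, put $\bar g(s)=s^{-1}\int_0^sg$ and $\bar g(0)=g(0)$. Then $\int\bar g^2d\nu\le B^2\int g^2d\nu$.*

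*Proof.* Let $U$ be uniform on $[0,1]$. Differentiating $(\int_0^sg)^2$ shows that
$$
\bar g(s)^2=\frac2{s^2}\int_0^su\,g(u)\bar g(u)\,du=\mathbb E\,(g\bar g)(s\sqrt U).
$$
The outer equality also holds at $s=0$. When $s\sim\nu$, the distribution function of $s\sqrt U$ is at most $BT$ by hypothesis. Since $g\bar g$ is nonnegative and nonincreasing, integrating over its level sets gives $\int\bar g^2d\nu\le B\int g\bar g\,d\nu$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.5 Proof of Proposition 3

We work at the endpoint $\alpha=1$. The other endpoint is treated by exchanging $q$ and $p$. Let $\nu$ be the law of $s=1-\alpha$ under $\pi$, and let $T$ be its distribution function.

**Upper bound.** Let $B=B(\pi)<\infty$ and $r=r_\pi$. Put
$$
g(s)=\psi'(1-s)_+,\qquad D(s)=-\frac{\psi(1-s)}s,\qquad\chi_s(x)=\Big(\frac{1-e^{-sx_+}}s\Big)^2,
$$
with values at $s=0$ defined by continuity. Then
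$$
0\le\tilde D\le D\le\bar g,\qquad \frac{dr_{1-s}}{dp}=e^{-s(\ell-D(s))}.
$$
The function $\chi_s$ is nondecreasing, and $x^2e^{-sx}\le\chi_s(x)\le\min(x,1/s)^2$ for $x\ge0$. It is continuously differentiable, with $\chi_s'+\chi_s''\ge0$ away from zero because $s\le1$. Hence $t\mapsto t\chi_s(\log t)$ is convex.

Using $\tilde\ell_+\le\tilde D+(\tilde\ell-\tilde D)_+$ and then (2), we obtain
$$
\mathbb E_{\tilde r_{1-s}}\tilde\ell_+^2\le2\tilde D(s)^2+2\,\mathbb E_{\tilde p}\chi_s(\tilde\ell)\le2\bar g(s)^2+2\,\mathbb E_p\min(\ell_+,1/s)^2 .
$$
We integrate over $\nu$. Lemma 2 and Jensen's inequality give $\int\bar g^2d\nu\le B^2\,\mathbb E_r\ell_+^2$. For $x>0$,
$$
\int\min(x,1/s)^2\,\nu(ds)\le Bx^2\,T(1/x)\le eBx^2\int e^{-sx}\,\nu(ds).
$$
Since $dr/dp\ge\int e^{-s\ell}\,\nu(ds)$, it follows that
$$
\mathbb E_{\tilde r}\tilde\ell_+^2\le(2B^2+2eB)\,\mathbb E_r\ell_+^2\le8B^2\,\mathbb E_r\ell_+^2 .
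$$
Adding the corresponding bound for the negative parts gives $\tilde V\le8B^2(V+c^2)$, where $c=\mathbb E_r\ell$.

It remains to bound $c$. By symmetry, assume $c\le0$, and apply Lemma 2 to $h(s)=(\psi'(1-s)-c)_+$. Since $\int_0^1\psi'=0$, we have $\bar h(s)\ge\bar h(1)\ge|c|$. Therefore $c^2\le B^2\int h^2d\nu\le B^2V$, and $\tilde V\le16B^4V$.

**Lower bound.** Let $C=C(\pi)<\infty$ and $J(v)=\int_0^v2s/T(s)\,ds$. We first show that, for $0<v\le1$ with $T(v)>0$,
$$
T(v)\,J(v)\le192\,C\,v^2. \tag{12}
$$
If $T(0)\ge1/2$, then $J(v)\le2v^2$ and (12) holds. Otherwise, let $a_*\in(0,1]$ be the smallest point with $T(a_*)\ge1/2$.

For $\delta>0$, let $g(s)=\int_s^{v/2}du/(T(u)+\delta)$ on $[0,v/2]$, and let $g$ vanish on $[v/2,1]$. Put $A=\int_0^1g$ and $G(\alpha)=g(1-\alpha)-A$. By Fubini's theorem,
$$
A=\int_0^{v/2}\frac{u\,du}{T(u)+\delta},\qquad \operatorname{Var}_\pi G\le\int g^2d\nu=\int_0^{v/2}\frac{2g(u)\,T(u)}{T(u)+\delta}\,du\le2A .
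$$
As $g$ is nonincreasing, for $0<a\le v$ we have
$$
\int_{1-a}^1G\ge A\big(\min(1,2a/v)-a\big)\ge a(1-a)\,A/v .
$$
We apply Lemma 1 in one of three ways.

- If $v<a_*$, use (10) with $\beta=1-v$. By Cauchy–Schwarz, $\operatorname{Var}\xi_\beta\ge\mathbb P(\xi_\beta=0)\,\mathbb E\xi_\beta^2\ge T(v)/6$.
- If $a_*\le v$ and $a_*<1$, use (10) with $\beta=1-a_*$. The masses $m_0,m_1$ of $\xi_\beta$ at $0$ and $1$ are at most $1/2$. Hence $\operatorname{Var}\xi_\beta=\frac1{12}+\frac16(m_0+m_1)-\frac14(m_1-m_0)^2\ge\frac1{12}$.
- If $a_*=v=1$, then $\pi(\{0\})\ge1/2$. Use (11) with $G(0)=-A$.

In every case, $2AC\ge(A/v)^2\,T(v)/12$. As $\delta\to0$, the quantity $A$ increases to $J(v/2)/2$. This is at least $J(v)/8$ because $T$ is nondecreasing, and (12) follows.

Taking $v=1$ shows that $J(1)<\infty$, so $T>0$ on $(0,1]$. For $v>1$ we have $J(v)=J(1)+v^2-1\le J(1)v^2$. Thus (12) holds for all $v>0$. With $W=192C$, it gives $T(s)\le W^2s^4/(T(s)J(s)^2)$, and so
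$$
\int\min(1,a^2/s^2)\,\nu(ds)=\int_a^\infty\frac{2a^2\,T(s)}{s^3}\,ds\le a^2W^2\int_a^\infty\frac{J'(s)}{J(s)^2}\,ds=\frac{a^2W^2}{J(a)}\le W^2\,T(a).
$$
The last step uses $J(a)\ge a^2/T(a)$. Hence $B(\pi)\le(192C)^2$. ∎

### A.6 Proof of Proposition 4

Sufficiency is Proposition 1. Conversely, let $C(\pi)=1$. By (4) and (5), $\pi$ has no atoms. By Proposition 3, $0<F<1$ on $(0,1)$.

Since $\pi$ has no atoms, (10) extends by bounded convergence to nondecreasing step functions. Fix $0<\gamma<\beta<1$ and $t>0$. Apply (10) to $\mathbf 1_{(\beta,1]}+t\mathbf 1_{(\gamma,1]}$ minus its integral:
$$
\Big(1+\frac{t\gamma}\beta\Big)^2F(\beta)(1-F(\beta))\le F(\beta)(1-F(\beta))+2tF(\gamma)(1-F(\beta))+t^2 .
$$
Comparing first-order terms as $t\to0$ gives $F(\gamma)\ge\gamma F(\beta)/\beta$. Letting $\beta\to1$ gives $F(\gamma)\ge\gamma$.

The reflected schedule also has constant one, as we see by exchanging $q$ and $p$. The same argument then gives $1-F(\gamma)\ge1-\gamma$. Hence $F(\gamma)=\gamma$. ∎

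### A.7 Proof of Proposition 5

**Part 1.** We may assume that $C=C(\pi)<9/8$. By Proposition 3, the endpoints carry positive masses $\eta_0$ and $\eta_1$. By (4), each is smaller than $1/2$ and at most $2\sqrt{C-1}$.

The interior atoms divide $[\eta_0,1-\eta_1]$ into at most $N-2$ intervals $[F(\beta-),F(\beta)]$. By (5), the function $\log(\theta(1-\theta))$ oscillates by at most $\log C$ on each. Cutting at $\theta=1/2$ leaves at most $N-1$ intervals. Summing over them gives
$$
(N-1)\log C\ge\log\frac1{4\eta_0}+\log\frac1{4\eta_1}\ge\log\frac1{64(C-1)} .
$$

**An auxiliary schedule.** For $0<\eta<1/2$, let $\pi_\eta$ have mass $\eta$ at each endpoint and constant density $1-2\eta$ in between. We claim that
$$
C(\pi_\eta)\le1+\Big(\frac{2\eta}{1-2\eta}\Big)^2. \tag{13}
$$
Write its reference as $r=(1-2\eta)u+2\eta m$, where $u=\int_0^1r_\alpha\,d\alpha$ and $m=(q+p)/2$. Let $c=\mathbb E_r\ell$, and assume by symmetry that $c\ge0$.

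By Proposition 1, $\mathbb E_u(\ell-c)^2$ does not increase under processing. By statement (b) of Appendix A.2 with $\lambda=1/2$, neither does $\mathbb E_m\max\{c^2,(\ell-c)^2\}$. Hence $\tilde V\le V+2\eta c^2$.

Since $\mathbb E_u\ell=0$, we have $(1-2\eta)c=2\eta\,\mathbb E_m(\ell-c)$. Therefore
$$
(1-2\eta)^2c^2\le4\eta^2\,\mathbb E_m(\ell-c)^2\le2\eta V,
$$
and (13) follows.

**Comparison of schedules.** Suppose that $a\,\pi'(I)\le\pi(I)\le b\,\pi'(I)$ for every interval $I\subset[0,1]$ that contains an endpoint, where $a>0$. For each $c$, the function $\alpha\mapsto\mathbb E_{r_\alpha}(\ell-c)_+^2$ is nondecreasing and $\alpha\mapsto\mathbb E_{r_\alpha}(\ell-c)_-^2$ is nonincreasing. Integrating over their level sets and minimising over $c$ gives $aV_{\pi'}\le V_\pi\le bV_{\pi'}$ for every pair. Thus
$$
C(\pi)\le(b/a)\,C(\pi'). \tag{14}
$$

**Part 2.** Put $\eta=1/(1+\sqrt N)$ and $\Delta=(\log N)/(N-2)$. Define cumulative weights by
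$$
\operatorname{logit}F_j=-\tfrac12\log N+j\Delta,\qquad0\le j\le N-2,
$$
so that $F_0=\eta$ and $F_{N-2}=1-\eta$. Let $\pi$ have mass $\eta$ at each endpoint. For $1\le j\le N-2$, give it mass $F_j-F_{j-1}$ at the point $\alpha_j$ determined by
$$
\operatorname{logit}\big(\eta+(1-2\eta)\alpha_j\big)=\operatorname{logit}F_j-\Delta/2 .
$$
On $[0,1)$, the logits of the distribution functions of $\pi$ and $\pi_\eta$ differ by at most $\Delta/2$. So (14) applies with $a=e^{-\Delta/2}$ and $b=e^{\Delta/2}$. Together with (13), this gives the stated bound.

**Part 3.** Applying (5) to the atom at $1/(N-1)$ gives $C(\pi)\ge2(N-2)/(N-1)$.

For the upper bound, let $\eta=1/N$ and $\rho=(N-2)/(N-1)$. Fix $1\le k\le N-1$. On $[\frac{k-1}{N-1},\frac k{N-1})$, the distribution function of $\pi$ equals $k/N$, while that of $\pi_\eta$ lies between $k\rho/N$ and $2k/N$. Both schedules are symmetric, so (14) applies with $a=1/2$ and $b=1/\rho$. By (13),
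$$
C(\pi)\le\frac2\rho\big(1+O(N^{-2})\big)\longrightarrow2 .
$$

**The asymptotic formula.** Put $x=N(C_N-1)$. Part 2 gives $x\le\log N+O(1)$. Part 1 gives $xe^x\ge N/64$, and hence $x\ge\log N-\log\log N-O(1)$. ∎
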